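# Lanczos fluctuations measure the fractal dimension in the Rosenzweig–Porter ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth profile of the Lanczos coefficients of the Rosenzweig–Porter model has the same large-$N$ limit in the fractal and localized phases. We prove that the fluctuations around this profile separate all three phases. Summed over any fixed bulk window of the Krylov chain, the squared deviations $a_n^2+4(b_n-\bar b_n)^2$ equal $[c\,(1-\mathcal D)+o(1)]\ln N$ in probability. Here $\mathcal D$ is the fractal dimension of the eigenstates, and $c$ is explicit and depends only on the window. This holds for every fixed $\gamma\ge0$ and for basis, random and Gibbs initial states. It follows from a sample-by-sample relation between Lanczos disorder and level-counting fluctuations. We prove that relation for spectra with a smooth, even, unimodal density of states, counting fluctuations at most Poissonian in size, and mild bounds on tails, small gaps and initial weights. Under the same assumptions, nearest-neighbour statistics such as the bulk log-variance miss the leading term.

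---

*Introduction:* The Lanczos algorithm turns a Hamiltonian and an initial state into a hopping problem on a chain [1]. The smooth profile of the hopping amplitudes is fixed by the density of states (DOS) [2,3], so finer spectral information must lie in their disorder. Numerically, this disorder is larger in integrable systems than in chaotic ones, and it is widely used as a diagnostic [4–6]. The theory is mostly confined to rigid spectra. The coefficients are known exactly for Gaussian ensembles [7], by a saddle-point calculation for invariant ensembles [2], and asymptotically for regularly spaced levels [8].

Bhattacharjee and Nandy [9] asked how the Lanczos coefficients behave across an intermediate, fractal phase, and whether they locate its boundaries. For the Rosenzweig–Porter (RP) model they proposed an *Ansatz* for the profile and studied a log-variance numerically. In this Letter we prove that the Lanczos disorder of that model is an order parameter for both transitions and determines the fractal dimension. Complete proofs are in the Supplemental Material (SM).

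*Rosenzweig–Porter model:* Let $A$ be an $N\times N$ diagonal matrix with independent standard normal entries. Let $B$ be an independent GOE matrix, with variance $1$ on the diagonal and $1/2$ off it. We take
$$
H=\frac{A+N^{-\gamma/2}B}{\sqrt{1+t}},\qquad t=\tfrac12N^{1-\gamma},\qquad s=\frac t{1+t}. \tag{1}
$$
The denominator only fixes the unit of energy. The DOS $\rho_N$ is the free convolution of a centered Gaussian of variance $1-s$ with a semicircle law of variance $s$. The eigenstates have fractal dimension [10,11]
$$
\mathcal D(\gamma)=\begin{cases}1,&\gamma\le1,\\ 2-\gamma,&1<\gamma<2,\\ 0,&\gamma\ge2.\end{cases} \tag{2}
$$

*Tridiagonalization and mean profile:* The Lanczos coefficients are defined by
$$H|K_n\rangle=b_n|K_{n-1}\rangle+a_n|K_n\rangle+b_{n+1}|K_{n+1}\rangle,\qquad b_n>0.$$
For an even unimodal DOS, the profile $\bar b(x)$ at $x=n/N$ is determined by the relation [2,3]
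$$
\rho_N(E)=\int_0^1\frac{\mathbf 1\{|E|<2\bar b(x)\}}{\pi\sqrt{4\bar b(x)^2-E^2}}\,dx. \tag{3}
$$
Its decreasing solution is
$$
\bar b(x)=\tfrac12r(x),\qquad r=X^{-1},\qquad X(r)=\int_{\mathbb R}\rho_N\big(\sqrt{r^2+y^2}\big)\,dy. \tag{4}
$$
In the RP model, $\bar b(x)^2\to1-x$ for $\gamma<1$ and $\bar b(x)^2\to-\frac12\ln x$ for all $\gamma>1$. These are the two extremes of the *Ansatz* in [9]. In particular, the limiting profile does not see $\gamma=2$.

*Statistics of Lanczos coefficients:* Fix $0<x_1<x_2<1$. With sums over $x_1N<n\le x_2N$, define
$$
\mathcal V_N=\sum_n\Big[a_n^2+4\big(b_n-\bar b(n/N)\big)^2\Big],\qquad
\mathcal G_N=\sum_n\Big[(a_{n+1}-a_n)^2+\ln^2\frac{b_{n+1}}{b_n}\Big].
$$

**Theorem 1.** *Fix $\gamma\ge0$ in (1). Let $|K_0\rangle$ be one of the following:*

- *the basis state $(1,0,\dots,0)^\intercal$;*
- *a uniformly random real unit vector independent of $H$;*
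- *a Gibbs state, with energy weights proportional to $e^{-E_j/T}$ for a fixed $T\in(0,\infty]$.*

*Then, in probability,*
$$
\frac{\mathcal V_N}{\ln N}\longrightarrow\frac2{\sqrt\pi}\Big(\sqrt{\ln\tfrac1{x_1}}-\sqrt{\ln\tfrac1{x_2}}\Big)\big(1-\mathcal D(\gamma)\big),
\qquad \frac{\mathcal G_N}{\ln N}\longrightarrow0. \tag{5}
$$

The first limit vanishes in the ergodic phase, grows linearly in the fractal phase, and is constant in the localized phase. No ensemble average is needed. The second limit shows that the dominant disorder varies slowly along the chain. Hence the log-variance of consecutive ratios [4,9], restricted to the bulk, does not contain the leading term.

*From level counting to Lanczos disorder:* Theorem 1 is a case of a general law. Consider distinct random levels $E_1,\dots,E_N$, weights $w_j=|\langle E_j|K_0\rangle|^2>0$, and deterministic probability densities $\rho_N$. Put
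$$
\mathcal N(E)=\#\{j:E_j\le E\},\qquad Z(E)=\mathcal N(E)-N\int_{-\infty}^E\rho_N,
$$
$$
\mathcal U(E)=\frac1N\int_{1/N}^1\frac{[Z(E+\ell)-Z(E)]^2}{\ell^2}\,d\ell. \tag{6}
$$
Thus $\mathcal U$ is the empirical number variance integrated over scales. It is a local version of the energy statistic of Dyson and Mehta [12].

We write $O_P$ and $o_P$ for bounds in probability, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We make three assumptions.

**(A1)** Each $\rho_N$ is even, nonincreasing on $[0,\infty)$, and at most $Ce^{-cE^2}$. The $\rho_N$ converge weakly to a density $\rho$. Let $\Omega$ be the interior of its support. On compact subsets of $\Omega$, each derivative of $\rho_N$ is bounded uniformly for large $N$.

**(A2)** We have $\max_j|E_j|=O_P(\sqrt{\ln N})$ and $\sup|Z|=O_P(\sqrt N)$. For every $p$, uniformly on compact subsets of $\Omega$,
$$\|Z(E')-Z(E)\|_p\le C_p(1+N|E'-E|)^{1/2}.$$

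**(A3)** For every $p$, $\sum_j\xi_j^p=O_P(N)$, where
$$\xi_j=|\ln Nw_j|+\frac12\sum_{i\ne j}\ln\Big(1+\frac1{N^2(E_i-E_j)^2}\Big).$$

**Theorem 2.** *Under (A1)–(A3), $\mathcal G_N=o_P(\ln N)$ and*
$$
\mathcal V_N=\int_{r(x_2)<|E|<r(x_1)}\frac{|E|}{|X'(|E|)|}\,\mathcal U(E)\,dE+o_P(\ln N). \tag{7}
$$

No independence is assumed among the levels or the weights. The disorder at position $x$ records the level fluctuations at the two energies $\pm2\bar b(x)$.

*Origin of the logarithm – analytic arguments:* The Lanczos coefficients are ratios of Hankel determinants. The $n$th determinant is the partition function of $n$ logarithmically repelling charges placed on the levels. Inside the band $|E|<2\bar b(x)$, the charges can choose among the levels and so screen their fluctuations. Outside it, essentially every level is occupied, and the fluctuation energy $N\int\mathcal U$ is paid in full (SM3).

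As $n$ grows, the band edge sweeps through the spectrum. A sum rule of Killip–Simon type [13], with a moving reference band, converts the newly exposed energy into Lanczos disorder (SM4). The main technical step is to bound the remainder of this sum rule by a constant (SM2). Two higher sum rules exclude outliers and control $\mathcal G_N$ (SM5).

In the RP model, level counting is Poissonian on scales above $\max(s,1/N)$ and more rigid below. Each Poissonian scale contributes equally to (6), and these scales span a logarithmic range $(1-\mathcal D)\ln N$ (SM6).

*Conclusion and outlook:* The bulk Lanczos coefficients of the RP model determine $\mathcal D$, with both transitions appearing as kinks in (5). They do so through the level statistics, so in other models (7) need not equal an eigenstate dimension. Our results concern the combination $a_n^2+4(b_n-\bar b)^2$ summed over a macroscopic window. They do not cover the ends of the chain or give a rate of convergence. Separating the two terms, and treating a DOS with several peaks, are natural next questions.

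---

# Supplemental Material

SM1–SM5 prove Theorem 2, and SM6 deduces Theorem 1.

## SM1: Mean profile and conventions

Write $\beta(x)=\bar b(x)^2$ and $S_x=[-r(x),r(x)]$, and let $\omega_x$ be the arcsine law on $S_x$.

An even unimodal density is a mixture of uniform laws on intervals $[-u,u]$. For such a law $X(r)=(1-r^2/u^2)_+^{1/2}$, and (3) is Archimedes' theorem, obtained by projecting a sphere onto a plane and then onto a line. By linearity,
$$\rho_N=\int_0^1\omega_x\,dx,\qquad X'(r)=-2r\int_r^\infty\frac{|d\rho_N(u)|}{\sqrt{u^2-r^2}}.$$
By (A1), for $x$ in a compact subset of $(0,1)$, $r(x)$ stays in a compact subset of $\Omega\setminus\{0\}$, with $c\le-r'\le C$ and $|r''|\le C$.

Set $x_0=x_1/2$, and fix $R\in\Omega$ with $R>r(x_0)+c$ for large $N$. Let $g_x(y)=\operatorname{arccosh}(|y|/r(x))$ outside $S_x$, and $g_x=0$ on $S_x$. Define
$$\sigma_x=\int_0^x\omega_{x'}dx',\quad \nu_x=\rho_N-\sigma_x,\quad \Phi_x=\int_0^xg_{x'}dx',\quad \kappa_x=\int_0^x\ln\bar b(x')\,dx'.$$
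The measure $\sigma_x$ is the constrained equilibrium measure of [3]. The logarithmic potential of $\omega_x$ is $\ln\bar b(x)+g_x$, so
$$\int\ln|y-E|\,\sigma_x(dE)=\kappa_x+\Phi_x(y). \tag{S1}$$

The measure $\nu_x$ is supported on $S_x$, where $\Phi_x$ vanishes. The definitions give the following bounds, uniformly for $x$ in compact subsets of $(x_0,1)$. The density of $\sigma_x$ is at least $c$ on $S_x$. The density of $\nu_x$ is at least $c_\epsilon$ on $|E|\le r(x)-\epsilon/2$. Finally,
$$\Phi_x(y)\ge c\operatorname{dist}(y,S_x)^{3/2}\ \ (|y|\le R),\qquad \Phi_x(y)\ge c\ln(2+|y|)\ \ (|y|\ge R). \tag{S2}$$
We often use that a shift $y\to y+i/N$ changes the logarithmic potential of a bounded density by $O(1/N)$.

Put $\langle y\rangle=1+N|y|$. For $|E|\le R$, let $M(E)\ge1$ be the least number such that, for all $y$ and $j$,
$$|Z(y)-Z(E)|\le M(E)\langle y-E\rangle^{0.52},\qquad \xi_j\le M(E)\langle E_j-E\rangle^{0.52}.$$
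Since $\mathcal N$ is monotone, it suffices up to constants to take $E$ and $y$ in $N^{-1}\mathbb Z$. Bound the $p$th power of each supremum by a sum over $y$ or $j$. For $y$ outside a compact neighbourhood of $[-R,R]$ in $\Omega$, use $\sup|Z|$ instead. Assumptions (A2) and (A3) then give $\sum_EM(E)^p=O_P(N)$ over the grid, for every $p>50$. Minkowski's inequality and (A2) also give $\int_{-R}^R\mathcal U^2=O_P(\ln^2N)$.

We may therefore work on an event of probability arbitrarily close to one on which
$$
\begin{gathered}
\sup|Z|\le C\sqrt N,\quad \max|E_j|\le C\sqrt{\ln N},\quad \int Z^2\le CN\sqrt{\ln N},\quad \sum_j\xi_j\le CN,\\
\int_{-R}^RM^{21}\le C,\quad \sup M+\max_j\xi_j\le N^{0.005},\quad \int_{-R}^R\mathcal U^2\le C\ln^2N .
\end{gathered} \tag{S3}
$$
The third bound follows from the first two and (A1). Everything in SM2–SM5 is deterministic on this event.

Let $J$ be the tridiagonal matrix, and $J_{>n}$ its block on the sites beyond $n$. Write $\Xi(z)=\det(z-J)$, $h_n=(b_1\cdots b_n)^2$, and $\psi_j(n)=\langle K_n|E_j\rangle$, with $\psi_j(0)=\sqrt{w_j}$.

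## SM2: Test polynomials

We first recall a form of the fast decreasing polynomials of [14].

**Lemma 1.** *For every $d>0$ there is a polynomial $\Pi_d$ of degree at most $d$ such that*

- $\Pi_d(y)\ge1$ *for* $y\le0$;
- $|\Pi_d(y)|\le Ce^{-(d\sqrt y)^{0.95}}$ *for* $0\le y\le1$;
- $|\Pi_d(y)|\le(4y)^d$ *for* $y\ge1$.

*Proof.* Take an even Gevrey function $\phi\ge0$ supported in $[-1,1]$, with $\phi(0)>0$ and $|\hat\phi(k)|\le Ce^{-|k|^{0.95}}$. With $T_k$ the Chebyshev polynomials, put
$$\Pi_d(y)=\frac{\sum_{k\in\mathbb Z}\phi(k/d)\,T_{|k|}(1-2y)}{\sum_{k\in\mathbb Z}\phi(k/d)}.$$
Poisson summation at $y=\sin^2(\theta/2)$ gives the second bound. The other two hold term by term. ∎

We define two families of monic polynomials.

- The zeros of $\mathcal P_x$ are the levels outside $S_x$, together with points of $S_x$ whose counting function is within $2$ of that of $N\sigma_x|_{S_x}$. Its degree is $Nx+O(\sqrt N)$.
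- The zeros of $\mathcal R_x$ lie in $S_x$, with counting function within $2$ of that of $N\nu_x$. Its degree is at most $N(1-x)-1$.

**Lemma 2.** *Let $F=\mathcal P_x$ or $F=\Xi/\mathcal R_x$. For $|E|\le R$ and real $E'$,*
$$\ln\frac{|F(E'+i/N)|}{|F(E+i/N)|}=N[\Phi_x(E')-\Phi_x(E)]+O\big(M(E)\langle E'-E\rangle^{0.55}\big).$$

*Proof.* The zeros minus the poles of $F$ form a measure $N\sigma_x+dY$, where $|Y(y)-Y(E)|\le CM(E)\langle y-E\rangle^{0.52}$. Equation (S1) accounts for $N\sigma_x$. Put $z=E+i/N$ and $z'=E'+i/N$. Integration by parts bounds the rest by
$$CM(E)\int\frac{|E'-E|\,\langle y-E\rangle^{0.52}}{|z-y|\,|z'-y|}\,dy\le CM(E)\langle E'-E\rangle^{0.55}.\qquad∎$$

**Lemma 3.** *Let $3x_1/4\le x\le x_2$ and $n=\lfloor Nx\rfloor$. If $|E_j|\ge r(x)+N^{-2/5}$, then $\sum_{l>n}\psi_j(l)^2\le e^{-N^{1/3}}$.*

*Proof.* If $\deg f\le n$, then $f(H)|K_0\rangle$ lies in the span of $|K_0\rangle,\dots,|K_n\rangle$. Approximating $|E_j\rangle$ by a multiple of this vector gives
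$$\sum_{l>n}\psi_j(l)^2\le\sum_{i\ne j}\frac{w_if(E_i)^2}{w_jf(E_j)^2}.$$
By symmetry, assume $E_j>0$. Take $x'=x-cN^{-2/5}$, with $c$ so small that $r_*=r(x')\le r(x)+\frac12N^{-2/5}$. Set $d=cN^{3/5}/2$ and
$$f(y)=\frac{\mathcal P_{x'}(y)}{y-E_j}\,\Pi_d\Big(\frac{r_*-y}{2r_*}\Big).$$
Then $\deg f\le n$, and only levels $E_i\in S_{x'}$ contribute. Moreover,
$$|\mathcal P_{x'}(E_i)|\le|\mathcal P_{x'}(E_i+i/N)|,\qquad |\mathcal P_{x'}'(E_j)|\ge Ne^{-\xi_j-1}|\mathcal P_{x'}(E_j+i/N)|.$$
Put $\epsilon=E_j-r_*$ and $u=r_*-E_i$, and apply Lemma 2 with base point $r_*$. The logarithm of each term in the sum is at most
$$-cN\min(\epsilon,1)^{3/2}-cN^{0.57}u^{0.475}+CN^{0.555}(\epsilon^{0.55}+u^{0.55}).$$
Since $\frac12N^{-2/5}\le\epsilon\le C\sqrt{\ln N}$ and $0\le u\le C$, this is at most $-cN^{2/5}$. ∎

Lemma 3 has two consequences. First, $\|J_{>n}\|\le r(x)+o(1)$, so all Lanczos coefficients in and near our window are bounded.

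Second, let $F\ge0$ be convex with $F(y)\le C\operatorname{dist}(y,S_x)^{3/2}(1+|y|)^C$. Only $O(N^{3/5})$ levels lie outside $S_x$ but within $N^{-2/5}$ of it. Jensen's inequality therefore gives
$$\operatorname{tr}F(J_{>n})\le\sum_jF(E_j)\sum_{l>n}\psi_j(l)^2\le C. \tag{S4}$$

Now let $x_1\le x\le x_2$ and $n=\lfloor Nx\rfloor$. Let $u$ be the orthonormal polynomial of degree $n$, so that $\psi_j(n)=\sqrt{w_j}\,u(E_j)$. By Cramer's rule,
$$v(z):=\langle K_n|(z-H)^{-1}|K_0\rangle=\sqrt{h_n}\,\frac{\det(z-J_{>n})}{\Xi(z)},\qquad u(z)v(z)=\langle K_n|(z-H)^{-1}|K_n\rangle. \tag{S5}$$

**Lemma 4.** *If $\varpi$ is a positive measure on $S_x$ with density at most $C\sqrt{r(x)-|E|}$, then $\int\ln|v(E+i/N)|\,\varpi(dE)=O(1)$, uniformly in $x$.*

*Proof.* Orthogonality and partial fractions give, respectively,
$$f(z)v(z)=\sum_j\frac{\sqrt{w_j}\,\psi_j(n)f(E_j)}{z-E_j}\qquad(\deg f\le n),$$
$$\frac{u(z)f(z)}{\Xi(z)}=\sum_j\frac{\psi_j(n)f(E_j)}{\sqrt{w_j}\,\Xi'(E_j)(z-E_j)}\qquad(\deg f\le N-n-1).$$
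Fix $z=E+i/N$ with $\epsilon=r(x)-|E|>0$. Let $L_d(y)=\Pi_d((y-E)^2/4R^2)$, so that $L_d(z)\ge1$. Choose a small constant $c_0$.

- In the first identity, take $f=\mathcal P_{x_0}L_{c_0N}$.
- In the second, take $f=\mathcal R_{x'}L_{c_0\epsilon N}$ with $x'=x+2c_0\epsilon$.

The degree constraints hold, and $E\in S_{x'}$. Also $|\Xi'(E_j)|^{-1}w_j^{-1/2}\le N^{-1/2}e^{\xi_j}|\Xi(E_j+i/N)|^{-1}$. With $t_j=N|E-E_j|$, Lemmas 1 and 2 yield
$$|u(z)|+|v(z)|\le C\sqrt N\sum_j|\psi_j(n)|\exp\big[CM(E)(1+t_j)^{0.55}-c(\epsilon t_j)^{0.95}\big].$$
Levels with $|E_j-E|>2R$ need a comment. They drop out of the first identity. In the second, (S2) gives $|L_{c_0\epsilon N}(E_j)|e^{-N\Phi_{x'}(E_j)}\le e^{-cN}$ for small $c_0$, which suffices.

Multiplying the exponential by $1+t_j^2$ and maximizing over $t_j$ gives
$$|u(z)|+|v(z)|\le\exp\big[CM(E)^3\epsilon^{-4/3}\big]\sum_j\frac{\sqrt N\,|\psi_j(n)|}{1+t_j^2}.$$
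The last sum has Lebesgue integral at most $\pi$, because $\sum_j\psi_j(n)^2=1$. Hölder's inequality and (S3) give $\int M^3\epsilon^{-5/6}dE\le C$. Hence $\int\ln|u|\,d\varpi$ and $\int\ln|v|\,d\varpi$ are both bounded above.

It remains to bound their sum below. The function $\ln[(uv)(z+i/N)]$ is analytic in the upper half-plane and has bounded imaginary part. Its value at $z=i$ is bounded, since $a_n^2+b_n^2+b_{n+1}^2\le C$. By Parseval's identity on the disc, its real part is bounded in $L^2(dE/(1+E^2))$. ∎

## SM3: The Hankel determinant

Let $\Delta_n=h_0h_1\cdots h_{n-1}$ and $\lambda(x)=x\kappa_x-\int\Phi_x\,d\sigma_x$. We have $\int g_{x'}\,d\omega_{x''}=\ln_+[r(x'')/r(x')]$, so $\lambda'(x)=x\ln\beta(x)$.

**Lemma 5.** *Uniformly for $x=n/N\in[x_1,x_2]$,*
$$\frac1N\ln\Delta_n=N\lambda(x)+2\sum_j\Phi_x(E_j)-\int_{|E|>r(x)}\mathcal U(E)\,dE+o(\ln N).$$

*Proof.* Heine's formula reads
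$$\Delta_n=\sum_{|\Sigma|=n}\ \prod_{j\in\Sigma}w_j\prod_{i\ne j\in\Sigma}|E_i-E_j|.$$
There are at most $2^N$ terms, so it suffices to find the largest. We split the energy around $N\sigma_x$, as is customary for log gases [15].

Let $k(y)=-\ln|y|$ for $|y|\ge1/N$, and $k(y)=\ln N+1-N|y|$ otherwise. For a signed measure $dY$ of total mass zero,
$$\mathcal I(Y):=\iint k(y-y')\,dY(y)\,dY(y')=\int dE\int_{1/N}^\infty\frac{[Y(E+\ell)-Y(E)]^2}{\ell^2}\,d\ell. \tag{S6}$$
Indeed, the $E$-integral of the numerator equals $-\iint\min(|y-y'|,\ell)\,dY\,dY$.

By (S3), the logarithm of the term indexed by $\Sigma$ is $-\sum_{i,j\in\Sigma}k(E_i-E_j)+O(N)$. The diagonal terms account for the weights. Call the levels outside $\Sigma$ *holes*, and let $\Theta$ be their counting function. The measure $\sum_{j\in\Sigma}\delta_{E_j}-N\sigma_x$ has distribution function
$$Y_\Sigma(E)=Z(E)+N\nu_x(-\infty,E]-\Theta(E).$$
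Since $k*\sigma_x=-\kappa_x-\Phi_x+O(1/N)$, we obtain
$$\ln\Delta_n=N^2\lambda+2N\sum_j\Phi_x(E_j)-\mathcal E+O(N),\qquad \mathcal E=\min_\Sigma\Big[2N\sum_{\rm holes}\Phi_x(E_j)+\mathcal I(Y_\Sigma)\Big].$$

Write $r=r(x)$ and fix a small $\epsilon>0$. We use two estimates repeatedly. The scales $\ell>\epsilon$ contribute at most $4\epsilon^{-1}\int Y^2$ to (S6). By (S3),
$$\int_{||E|-r|\le3\epsilon}\mathcal U\,dE\le C\sqrt\epsilon\,\ln N. \tag{S7}$$

*Lower bound.* Keep only $|E|>r+2\epsilon$ and $\ell\le\epsilon$ in (S6). There, an increment of $Y_\Sigma$ is the increment of $Z$ minus a number of holes. Suppose that $K$ holes lie at distance at least $\epsilon$ from $S_x$. They lower this part of the integral by at most $4K\sup|Z|\ln N$. By (S2), they cost at least $cKN\epsilon^{3/2}$, which is larger. Hence
$$\mathcal E\ge N\int_{|E|>r}\mathcal U-(C\sqrt\epsilon+o(1))N\ln N.$$

*Upper bound.* Let $\chi$ vanish on $|E|\le r-2\epsilon$, equal $1$ on $|E|\ge r-\epsilon$, and be linear in between. We choose holes that track
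$$\Theta^*(E)=N\nu_x(-\infty,E]+(1-\chi(E))Z(E).$$
For $E<E'$ in $S_x$, we claim that
$$-C_\epsilon M(E)^3\le\Theta^*(E')-\Theta^*(E)\le\mathcal N(E')-\mathcal N(E)+C_\epsilon M(E')^3. \tag{S8}$$
Put $I=(E,E']$ and $I'=I\cap\{|y|\le r-\epsilon/2\}$. The middle expression equals
$$N\nu_x(I)+(1-\chi(E))[Z(E')-Z(E)]+[\chi(E)-\chi(E')]Z(E').$$
The first term is at least $c_\epsilon N|I'|$, and the third is $O_\epsilon(\sqrt N|I'|)$. The second is bounded by $M(E)(1+N|I|)^{0.52}$, and vanishes unless $|I'|\ge c\epsilon|I|$. Minimizing over $|I|$ proves the left inequality. The right one follows in the same way from $\mathcal N-\Theta^*=N\sigma_x(-\infty,\cdot\,]+\chi Z$, because $\sigma_x\ge c$ on $S_x$.

For $E\in S_x$, define
$$\Theta_0(E)=\inf_{y\in S_x}\big[\Theta^*(y)+(\mathcal N(E)-\mathcal N(y))_+\big].$$
By (S8), $0\le\Theta^*-\Theta_0\le C_\epsilon M^3$. Also, $\Theta_0$ is a nondecreasing, $1$-Lipschitz function of $\mathcal N(E)$. Thus $\lfloor\Theta_0\rfloor$ jumps only at levels, and only by one. Declare these levels to be holes. Then add or delete $O_\epsilon(N^{0.015})$ holes in $S_x$ to make their number exactly $N-n$.

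For this choice, $Y_\Sigma=\chi Z+Y_1+Y_2$, with $Y_1$ and $Y_2$ supported in $S_x$. Here $|Y_1|\le C_\epsilon M^3$, and $Y_2$ has total variation $O_\epsilon(N^{0.015})$. The two forms of (S6) give
$$\mathcal I(Y_1)\le4N\int Y_1^2=O_\epsilon(N),\qquad \mathcal I(Y_2)=O_\epsilon(N^{0.03}\ln N).$$
Split the integral $\mathcal I(Y_\Sigma)$ into three parts.

- The part $\ell>\epsilon$ is $O_\epsilon(N\sqrt{\ln N})$.
- The part $\ell\le\epsilon$, $|E|>r+\epsilon$ is at most $N\int_{|E|>r}\mathcal U$.
- In the remaining part, the increments of $\chi Z$ vanish for $|E|\le r-3\epsilon$. Elsewhere they are bounded by $|Z(E+\ell)-Z(E)|+\ell\sup|Z|/\epsilon$. By (S7), this part is at most $C\sqrt\epsilon\,N\ln N+O_\epsilon(N)$.

Let $N\to\infty$ and then $\epsilon\to0$. ∎

## SM4: Sum rules along the chain

Let $\varpi_0$ be the arcsine law on $[-2\sqrt\beta,2\sqrt\beta]$, and put $\varpi_k=\int_0^\beta\varpi_{k-1}\,d\beta'$. This measure has mass $\beta^k/k!$ and density proportional to $(4\beta-E^2)_+^{k-1/2}$. The weights with $k=1,2,3$ are those of [13,16]. The Stieltjes transform of $\varpi_k$ gives
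$$2\int\ln|y-E|\,\varpi_k(dE)=V_k(y)-W_k(y).$$
Here $V_k$ is an even polynomial. The function $W_k$ is even, vanishes on the band, and for $y>2\sqrt\beta$ satisfies
$$W_k'(y)=(-1)^{k+1}c_k(y^2-4\beta)^{k-1/2},\qquad c_k>0.$$
We have $\partial_\beta V_k=V_{k-1}$ and $\partial_\beta W_k=W_{k-1}$. In particular,
$$V_0=\ln\beta,\qquad V_1=\tfrac12y^2+\beta\ln\beta-\beta,\qquad V_2=\tfrac12\beta y^2-\tfrac1{24}y^4+\text{const}.$$

With $\beta=\beta(x)$ and $n=\lfloor Nx\rfloor$, we have $W_0=-2g_x$. Define
$$\mathcal B_k(x)=\operatorname{tr}V_k(J)-\operatorname{tr}V_k(J_{>n})-\frac{\beta^k}{k!}\ln h_n-\operatorname{tr}W_k(J).$$
For $k=1,2,3$, formula (S5) gives
$$\mathcal B_k(x)=-2\int\ln|v(E+i/N)|\,\varpi_k(dE)-\operatorname{tr}W_k(J_{>n})+O(1).$$
Lemma 4, and (S4) with $F=|W_k|$, therefore show that
$$\sup_{x_1\le x\le x_2}|\mathcal B_k(x)|\le C,\qquad k=1,2,3. \tag{S9}$$

Between grid points, $\mathcal B_k'=\beta'\mathcal B_{k-1}$. At $x=n/N$, the function $\mathcal B_k$ jumps by
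$$q_{k,n}=\operatorname{tr}V_k(J_{>n-1})-\operatorname{tr}V_k(J_{>n})-\frac{\beta^k}{k!}\ln b_n^2.$$
Consequently,
$$\sum_{x_1N<n\le xN}q_{k,n}=-\int_{x_1}^x\beta'\,\mathcal B_{k-1}\,dx'+O(1),\qquad k=1,2,3. \tag{S10}$$

For $k=1$, the source is $\mathcal B_0=(n+1)\ln\beta-\ln h_n+2\sum_jg_x(E_j)$. Integrate it and apply Lemma 5. The terms containing $\lambda$ and $\Phi$ cancel, leaving
$$\int_{x_1}^x\mathcal B_0\,dx'=\int_{r(x)<|E|<r(x_1)}\mathcal U\,dE+o(\ln N).$$
This holds first at grid points. It extends to all $x$ because $\mathcal B_0$ varies by $O(N)$ within a cell. Since all estimates are locally uniform in the endpoints, rounding $x_1$ and $x_2$ to the grid is harmless.

Finally, $q_{1,n}=e_n+b_{n+1}^2-b_n^2$, where, with $\beta=\beta(n/N)$,
$$e_n=\tfrac12a_n^2+b_n^2-\beta-\beta\ln\frac{b_n^2}\beta\ \ge\ \tfrac12a_n^2+(b_n-\sqrt\beta)^2.$$
Integrate by parts in (S10), using $|\beta''|\le C$ and $2|\beta'|=r/|X'(r)|$. Uniformly for $x\le x_2$, we obtain
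$$2\sum_{x_1N<n\le xN}e_n=\int_{r(x)<|E|<r(x_1)}\frac{|E|}{|X'(|E|)|}\,\mathcal U(E)\,dE+o(\ln N). \tag{S11}$$

## SM5: From the sum rule to the mean square

To second order, $2e_n$ is the summand of $\mathcal V_N$. We must exclude the possibility that a few large deviations carry part of (S11).

Let $\mathcal J$ be a Jacobi matrix on $\mathbb Z$ that agrees outside a finite set with the free matrix $\mathcal J_0$, for which $a\equiv0$ and $b\equiv1$. At $\beta=1$, put
$$Q_k(\mathcal J)=\operatorname{tr}[V_k(\mathcal J)-V_k(\mathcal J_0)]-\frac1{k!}\sum_n\ln b_n^2.$$
We use standard scattering theory [17]. The transmission and reflection coefficients satisfy $|\mathsf T|^2+|\mathsf R|^2=1$, and $1/\mathsf T$ is the perturbation determinant divided by $\prod b_n$. Krein's trace formula then gives the Case sum rule
$$Q_k(\mathcal J)=\int\ln|\mathsf T|^{-2}\,d\varpi_k+\sum_{\text{eigenvalues }y}W_k(y). \tag{S12}$$
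For $k=3$, every term is nonnegative. The next argument follows Remling's approach to the Denisov–Rakhmanov theorem [18].

**Lemma 6.** *For all $\epsilon,C_0>0$ there is $\tau>0$ such that $\|\mathcal J\|\le C_0$ and $Q_3(\mathcal J)\le\tau$ imply $|a_n|+|b_n-1|\le\epsilon$ for every $n$.*

*Proof.* Otherwise, take a sequence with $Q_3\to0$, shift an offending site to the origin, and pass to a coefficientwise limit. By (S12), $\mathsf R\to0$ in measure, and the eigenvalues approach $[-2,2]$ uniformly.

Let $G=(\mathcal J-z)^{-1}$. On $(-2,2)$, the Jost solution $f$ gives
$$G_{nn}(E+i0)=\frac{i\,(|f_n|^2+\mathsf Rf_n^2)}{\sqrt{4-E^2}}.$$
Thus $|\arg G_{nn}-\pi/2|\le\arcsin|\mathsf R|$ there. The argument is $0$ to the left of the spectrum and $\pi$ to its right. Its difference from the free argument therefore tends to zero in $L^1(\mathbb R)$. By the exponential Herglotz representation, $G_{nn}$ converges to the free Green function for every $n$.

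The first, second and fourth moments of the limit give
$$a_n=0,\qquad b_n^2+b_{n+1}^2=2,\qquad b_{n-1}^2b_n^2+b_{n+1}^2b_{n+2}^2=2.$$
These force $b_n=1$, a contradiction. ∎

*Proof of Theorem 2.* Put $\hat a_n=a_n/\bar b(n/N)$, $\hat b_n=b_n/\bar b(n/N)$, and $\delta_n=|\hat a_n|+|\hat b_n-1|$. By (S11) and (S3), $\sum\delta_n^2\le C\ln N$. For an interval $I$ of sites in the window, let $\mathcal J_I$ have coefficients $\hat a_n,\hat b_n$ on $I$ and be free elsewhere.

By scaling, $q_{k,n}=\beta^k\hat q_{k,n}+O(1/N)$. Here $\hat q_{k,n}$ is $-\ln\hat b_n^2/k!$ plus a fixed polynomial in the rescaled coefficients at sites $n,\dots,n+k$. The polynomial counts closed walks whose leftmost site is $n$. For the free matrix it equals $\int V_k\,d\varpi_0=0$, so $Q_k$ is the sum of these local terms.

For $k=2,3$, (S9) and (S10) show that all partial sums of $q_{k,n}$ are bounded. Abel summation then gives, uniformly in $I$,
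$$Q_2(\mathcal J_I)=O(1),\qquad Q_3(\mathcal J_I)=O(1). \tag{S13}$$
Taking $I$ to be a single site shows that $b_n\ge c$.

Fix $\epsilon>0$. Among the sites with $\delta_n>\epsilon$, choose a maximal $\sqrt N$-separated family, of size $K$. Between any two consecutive members there are ten consecutive sites with $\delta_n\le N^{-1/5}$. Cutting the window in the middle of such a stretch changes the total $Q_3$ by $O(N^{-1/5})$. By Lemma 6, each of the $K$ pieces has $Q_3>\tau$. Thus $K(\tau-CN^{-1/5})\le C$.

All sites with $\delta_n>\epsilon$ therefore lie in $O_\epsilon(1)$ intervals of length $2\sqrt N$. By the uniformity in (S11), together with (S3), these intervals contribute $o(\ln N)$ to $\sum e_n$. Letting $\epsilon\to0$ gives
$$\sum_n\delta_n^3=o(\ln N).$$
Since $2e_n=a_n^2+4(b_n-\bar b(n/N))^2+O(\delta_n^3)$, equation (S11) becomes (7).

For the last assertion, use
$$\operatorname{tr}\mathcal J^4=\sum_n\big[a_n^4+4b_n^2(a_n^2+a_na_{n-1}+a_{n-1}^2)+2b_n^4+4b_n^2b_{n+1}^2\big],$$
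with the free value subtracted. Expanding to second order gives
$$12\,Q_2(\mathcal J_I)=\sum_{n\in I}\big[(\hat a_{n+1}-\hat a_n)^2+(\hat b_{n+1}^2-\hat b_n^2)^2\big]+O\Big(1+\sum_{n\in I}\delta_n^3\Big).$$
Apply (S13) on a slightly larger window. Since $c\le b_n\le C$, we get $\mathcal G_N=o(\ln N)$. ∎

## SM6: Level statistics of the RP model

Write $H=\tilde A+\sqrt s\,\tilde B$, where $\tilde A=\sqrt{1-s}\,A$ and $\mathbb E\tilde B_{ij}^2=(1+\delta_{ij})/N$. Let $G=(H-z)^{-1}$, and put
$$m_H=\tfrac1N\operatorname{tr}G,\qquad m_A=\tfrac1N\operatorname{tr}(\tilde A-z)^{-1},\qquad m_0=\mathbb E\,m_A.$$
The Stieltjes transform $m$ of $\rho_N$ satisfies $m(z)=m_0(z_*)$, where $z_*=z+sm(z)$. Let $Z_A$ be the counting function of $\tilde A$ minus its mean. Below, $z=E+i\eta$, with $E$ in a compact subset of $\Omega$ and $0<\eta\le1$.

**The density.** By [19], $\rho_N$ is, up to an odd increasing change of variable $u\mapsto E$, equal to $v(u)/\pi s$, where
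$$\mathbb E\big[(\tilde A_{11}-u)^2+v^2\big]^{-1}=1/s.$$
The left side decreases in $|u|$ and in $v$, so $\rho_N$ is even and unimodal. It is bounded by $C\min(s^{-1/2},(1-s)^{-1/2})$. Its tails are Gaussian because the semicircular summand has norm at most $2$. It converges weakly because $s$ tends to $0$, $1/3$ or $1$. In particular, $\operatorname{Im}m\ge c$ in our domain.

For $s\le1/3$, we have $s|m_0'|\le s/(1-s)\le1/2$. For any $s$, the bound $s\,\mathbb E|\tilde A_{11}-z_*|^{-2}\le1$ and Jensen's inequality give $\operatorname{Re}[1-sm_0'(z_*)]\ge2s(\operatorname{Im}m)^2$. Hence
$$|1-sm_0'(z_*)|\ge c. \tag{S14}$$
All derivatives of $m_0$ are bounded on the disc $\mathbb D_*=\{|z'-z_*|\le\frac12\operatorname{Im}z_*\}$. For $s\le1/3$ this follows from smoothness of the Gaussian, and otherwise from $\operatorname{Im}z_*\ge c$. Differentiating $m=m_0(z_*)$ completes the proof of (A1).

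**Global bounds.** Weyl's inequality gives $\|H\|=O_P(\sqrt{\ln N})$ and $\sum_j|E_j|^p=O_P(N)$.

Huang and Landon [20] prove rigidity for Dyson Brownian motion with bounded initial data and time at most $(\ln N)^{-2}$. With probability $1-O(N^{-p})$ for every $p$, each eigenvalue lies within $(\ln N)^C$ indices of its quantile in the freely convolved initial measure, up to a shift by any fixed negative power of $N$. This applies to $H/\ln^2N$, conditionally on $A$.

Free convolution with a fixed law does not increase the Kolmogorov distance [21]. Hence $\sup|Z|\le\sup|Z_A|+(\ln N)^C$ with the same probability. The Dvoretzky–Kiefer–Wolfowitz inequality now gives $\sup|Z|=O_P(\sqrt N)$. It also gives, for $\Lambda=m_H-m$ and every fixed $c_1>0$,
$$\mathbb P\big(|\Lambda(E+i)|>c_1\big)\le C_pN^{-p}. \tag{S15}$$

**Local bounds.** We need a local law without logarithmic losses. We obtain it by Gaussian integration by parts, as in [22].

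**Lemma 7.** *For $1/N\le\eta\le1$ and every $p$,*
$$\|\Lambda\|_p\le C_p\,\varepsilon(\eta),\qquad \varepsilon(\eta)=\frac1{N\eta}+\frac1{\sqrt{N(\eta+s)}}. \tag{S16}$$
*If also $\gamma>1$ and $\eta\ge Cs$, then, with $\Lambda_A=m_A-m_0$,*
$$\|\Lambda-\Lambda_A\|_2\le\frac C{N\eta}+\frac{Cs}{\eta\sqrt{N\eta}}. \tag{S17}$$

*Proof.* Put $\mathsf g=(\tilde A-z-sm_H)^{-1}$. The resolvent identity gives
$$P:=m_H-m_A(z+sm_H)=-\tfrac1N\operatorname{tr}\big[\mathsf g(\sqrt s\,\tilde B+sm_H)G\big].$$
Let $F$ be a smooth function of $m_H$, possibly depending on $A$, supported where $\operatorname{Im}m_H\ge c$. Integration by parts in $\tilde B$ yields
$$\mathbb E[PF]=\mathbb E\Big[\frac s{N^2}\operatorname{tr}(\mathsf gG^2)F+\frac{2s^2}{N^3}\operatorname{tr}(\mathsf g^2G^3)F+\frac{2s}{N^3}\big(\operatorname{tr}(\mathsf gG^3)\,\partial F+\operatorname{tr}(\mathsf gG\bar G^2)\,\bar\partial F\big)\Big].$$
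Use $s\|\mathsf g\|\le1/\operatorname{Im}m_H$ and $\operatorname{tr}|G|^2=N\operatorname{Im}m_H/\eta$. This gives
$$|\mathbb E[PF]|\le\frac C{N\eta}\,\mathbb E|F|+\frac C{(N\eta)^2}\,\mathbb E|\nabla F|. \tag{S18}$$

Let $\Gamma=\sup_{\mathbb D_*}|\Lambda_A|$. Rosenthal's inequality and Cauchy's formula on a larger disc give $\|\Gamma\|_p\le C_p[N(\eta+s)]^{-1/2}$. For a small $c_1$, let $\theta$ be a smooth cutoff equal to $1$ on $|\Lambda|\le2c_1$ and supported in $|\Lambda|\le3c_1$. On its support,
$$P=(1-sm_0'(z_*))\Lambda+O(|\Lambda|^2+\Gamma).$$
Take $F=\overline{(1-sm_0'(z_*))\Lambda}\,|\Lambda|^{2p-2}\theta^{2p}$ in (S18). By (S14), $y=\|\theta\Lambda\|_{2p}$ satisfies
$$y^{2p}\le C_p\big(\varepsilon y^{2p-1}+\varepsilon^2y^{2p-2}\big).$$
Hence $\|\theta\Lambda\|_{2p}\le C_p\varepsilon(\eta)$.

To remove the cutoff, let $\eta_k=\min(1,\eta(1+c_2)^k)$, stopping at $1$. Stieltjes transforms obey $|\partial_\eta\ln m|\le1/\eta$. So for small $c_2$, the bound $|\Lambda|\le c_1$ at $\eta_{k+1}$ implies $|\Lambda|\le2c_1$ at $\eta_k$.

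Consider the event that $k$ is the largest index at which $|\Lambda|>c_1$. By the cutoff estimate and (S15), its probability is at most $C_{p'}\varepsilon(\eta_k)^{p'}$ for every $p'$. On this event, $|\Lambda(z)|\le C\eta_k/\eta\le CN\eta_k$. Since $\varepsilon(\eta_k)\le\min\{\varepsilon(\eta),2(N\eta_k)^{-1/2}\}$, summing over $k$ with $p'=3p+2$ proves (S16).

If $\eta\ge Cs$, Cauchy's estimate gives $P=\Lambda-\Lambda_A+O(s|\Lambda|+s\Gamma/\eta)$ on the support of $\theta$. Taking $F=\overline{(\Lambda-\Lambda_A)}\,\theta^2$ in (S18) proves (S17) with the cutoff. By (S16) and Hölder's inequality, removing it costs $O(1/N\eta)$. ∎

For $I=(E,E+\ell]$, write $Z(I)=Z(E+\ell)-Z(E)$. The bound $|\arctan(1/u)-u/(1+u^2)|\le C/(1+u^2)$ gives
$$Z(I)=\frac N\pi\operatorname{Im}\int_I\Lambda(y+i/N)\,dy+O\big(1+|m_H(E+i/N)|+|m_H(E+\ell+i/N)|\big).$$
The analogous formula holds for $Z_A$. Deform the path up to height $\ell$, across, and down again. For $1/N\le\ell\le1$ and $I$ in a compact subset of $\Omega$, Lemma 7 yields
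$$\|Z(I)\|_p\le C_p\Big[\ln(2+N\ell)+\ell\sqrt{\frac N{\ell+s}}\Big], \tag{S19}$$
$$\|Z(I)-Z_A(I)\|_2\le C\big(\ln N+\sqrt{Ns}\big)\qquad(\gamma>1). \tag{S20}$$
Shorter intervals follow by monotonicity, and longer ones by subdivision. Thus (A2) holds.

**The energy statistic.** For a compact interval $U\subset\Omega$, put
$$\Upsilon(\ell)=\frac1{N\ell}\int_U[Z(E+\ell)-Z(E)]^2dE,\qquad\text{so that}\qquad \frac1{\ln N}\int_U\mathcal U=\int_0^1\Upsilon(N^{-\alpha})\,d\alpha.$$
Scales above a small constant contribute $O_P(1)$ to $\int_U\mathcal U$. On the other scales, $\mathbb E\Upsilon\le C$. Now fix $\alpha\in(0,1)$.

- If $\alpha>\gamma-1$, then (S19) gives $\mathbb E\Upsilon\to0$.
- If $\alpha<\gamma-1$, then (S20) lets us replace $Z$ by $Z_A$. The normalized counts at two distinct energies have bounded moments and converge to independent Gaussians, each with variance equal to the local value of $\rho$. Hence $\Upsilon\to\int_U\rho$ in $L^1$.

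Dominated convergence in $\alpha$ gives, in probability,
$$\frac1{\ln N}\int_U\mathcal U\,dE\longrightarrow(1-\mathcal D(\gamma))\int_U\rho. \tag{S21}$$

**Small gaps.** For every interval $I$ and every $k\ge1$,
$$\mathbb P(I\text{ contains at least }k\text{ levels})\le(CN|I|)^k/k!.$$
For $s\le1/2$, this is the generalized Minami estimate for independent diagonal entries with bounded density [23], applied conditionally on $B$. For $s\ge1/2$, it is the corresponding bound for a fixed matrix plus a GOE matrix [24], applied conditionally on $A$.

Let $d_j$ be the distance from $E_j$ to the nearest other level. The second term $\xi_j'$ of $\xi_j$ satisfies
$$\xi_j'\le C\operatorname{Im}m_H(E_j+i/N)\Big(1+\ln_+\frac1{Nd_j}\Big).$$
On a cell of length $1/N$, the supremum of the first factor has bounded moments. The probability that the cell contains a level with $Nd_j\le u$ is at most $Cu$. Each cell therefore contributes a bounded expectation to $\sum_j(\xi_j')^{2p}$. By Cauchy–Schwarz,
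$$\sum_j(\xi_j')^p\le\Big[\sum_j(1+E_j^2)\Big]^{1/2}\Big[\sum_j\frac{(\xi_j')^{2p}}{1+E_j^2}\Big]^{1/2}=O_P(N).$$

**Initial states.** For a uniformly random vector, the weights are normalized squares of independent Gaussians, so $\sum_j|\ln Nw_j|^p=O_P(N)$. For a Gibbs state, Weyl's inequality gives $|\ln Nw_j|\le|E_j|/T+O_P(1)$. In both cases (A3) follows.

For the basis state, let $H'$ be the minor obtained by deleting the first row and column. Then $J_{>0}$ is the Lanczos matrix of $H'$, started from the normalized off-diagonal part of the first column. This vector is uniformly random and independent of $H'$. By interlacing, the counting functions of $H$ and $H'$ differ by at most one, so (A2) and (S21) hold for $H'$. The small-gap estimates apply to $H'$ directly. We may therefore use Theorem 2 with $N-1$ levels. The shift of index changes $\bar b$ by only $O(1/N)$.

*Proof of Theorem 1.* Combine Theorem 2 with (S21). For $\gamma\le1$, the weight in (7) is bounded and the limit is zero. For $\gamma>1$, $\rho$ is the standard Gaussian, and $X(r)\to e^{-r^2/2}$ together with its derivatives on compact subsets of $(0,\infty)$. Thus $r(x)\to\sqrt{2\ln(1/x)}$ and $\rho(E)|E|/|X'(|E|)|\to(2\pi)^{-1/2}$. Integrating over $r(x_2)<|E|<r(x_1)$ gives (5). ∎
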